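# Comprehension and Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of Naumov and Ros, one possible state in which the meanings of a sentence disagree prevents an agent from comprehending it. This paper asks how the laws of comprehension depend on the amount of ambiguity that agents tolerate, with ambiguity measured in finite models by expected variance across meanings. For tolerances strictly between 0 and 1, a formula is valid exactly when the tolerance reaches a critical value. Although the language has no numerals, the critical values are precisely the algebraic numbers in $[0,1]$. The resulting logics form a strictly increasing chain, and none is finitely axiomatizable with Modus Ponens and Necessitation as the rules.

## Introduction

An artificial agent that takes instructions in natural language cannot insist on their being free of ambiguity. People do not insist on it either. For years, the overtime law of Maine exempted work in the

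> canning, processing, preserving, freezing, drying, marketing, storing, packing for shipment or distribution

of perishable foods. The last item of this list might be "distribution", or it might be "packing for shipment or distribution". The two meanings agree about a worker who cans, freezes, stores, or packs the food. They disagree about one who only delivers it. In 2017, a federal appeals court found the text ambiguous and ruled for the delivery drivers of a dairy (*O'Connor v. Oakhurst Dairy*, 851 F.3d 69).

Naumov and Ros (2021) say that an agent comprehends a sentence if its meanings agree in every state that she considers possible. By this standard, a payroll clerk does not comprehend the law as long as there is any chance that the next file belongs to a driver. In everyday speech we would say that she comprehends it if this chance is small enough.

*Do the laws of comprehension depend on what counts as small enough, and if so, where do they change?* To make the question precise, we keep the language of Naumov and Ros, measure ambiguity by expected variance across meanings, and let an agent comprehend any sentence whose ambiguity is at most a tolerance $\tau\in(0,1)$. Over finite models, each formula $\varphi$ turns out to have a *critical tolerance*: it is valid if and only if $\tau\ge\mathrm{crit}(\varphi)$. Our main result is that

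$$\{\mathrm{crit}(\varphi)\mid\varphi\text{ is a formula}\}=\{\alpha\in[0,1]\mid \alpha\text{ is algebraic}\}.$$

Thus, one law of comprehension comes into force exactly at $1/\sqrt2$, and another exactly at the real root of $x^5+2x-1$. These laws need only one agent, and they use neither knowledge nor nested modalities.

We begin with the models, the semantics, an example, and a review of related work. We then show that critical tolerances exist and are algebraic. The next two sections prove that the language can simulate strict linear inequalities and use this to realize every algebraic number in $[0,1]$. The last technical section rules out finite axiomatizations.

## Weighted Model with Meanings

Fix countably infinitely many propositional variables and a nonempty countable set $\mathcal A$ of agents.

**Definition 1.** A *model* is a tuple $(W,\{\sim_a\}_{a\in\mathcal A},\{M_w\}_{w\in W},\{\pi_w\}_{w\in W},\mu,\{\nu_w\}_{w\in W})$, where

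1. $W$ is a finite nonempty set of states,
2. each $\sim_a$ is an equivalence relation on $W$,
3. each $M_w$ is a finite nonempty set of meanings,
4. $\pi_w(p)\subseteq M_w$ for each propositional variable $p$,
5. $\mu$ and $\nu_w$ are strictly positive probability distributions on $W$ and $M_w$, respectively.

Items 1–4 describe a finite epistemic model with meanings in the sense of Naumov and Ros. In the payroll example, $\mu$ says how common each kind of worker is, and $\nu_w$ says how common each reading of the law is. A *point* is a pair $(w,m)$ with $m\in M_w$. For a real function $f$ on points, $\mathbb E_w f$ and $\mathrm{Var}_w f$ denote the mean and the variance of $f(w,\cdot)$ under $\nu_w$.

## Syntax and Semantics

Formulae are generated by the grammar
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid \mathsf K_a\varphi\mid \mathsf C_a\varphi,$$
where $\mathsf K_a$ stands for knowledge and $\mathsf C_a$ for comprehension. The other Boolean connectives and $\top$ are abbreviations. A formula without modalities is *propositional*.

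**Definition 2.** Satisfaction at tolerance $\tau$ is defined recursively. Below, $[\varphi]$ is the function equal to $1$ at the points that satisfy $\varphi$ and to $-1$ elsewhere.

1. $(w,m)\Vdash_\tau p$ if $m\in\pi_w(p)$.
2. Negation and implication are classical at each point.
3. $(w,m)\Vdash_\tau\mathsf K_a\varphi$ if $(w',m')\Vdash_\tau\varphi$ for all $w'\sim_a w$ and all $m'\in M_{w'}$.
4. $(w,m)\Vdash_\tau\mathsf C_a\varphi$ if $\mathrm{amb}_{a,w}(\varphi)\le\tau$, where
$$\mathrm{amb}_{a,w}(\varphi)=\frac{\sum_{w'\sim_a w}\mu(w')\,\mathrm{Var}_{w'}[\varphi]}{\sum_{w'\sim_a w}\mu(w')}.$$

If $\varphi$ has probability $t$ in a state, then its variance there is $4t(1-t)$. So the *ambiguity* $\mathrm{amb}_{a,w}(\varphi)$ lies in $[0,1]$. It is twice the probability, given the agent's knowledge, that two readers who see the state and choose meanings independently will disagree about $\varphi$. For $\tau=0$, item 4 is the definition of Naumov and Ros. For $\tau=1$, everything is comprehended. From now on, **all tolerances belong to $(0,1)$**.

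A formula is *$\tau$-satisfiable* if it holds at tolerance $\tau$ at some point of some model. The logic $L_\tau$ consists of the formulae whose negations are not $\tau$-satisfiable.

## Guard Ava Revisited

Naumov and Ros describe a robotic guard, Ava, who is told that visitors must enter through door $X$ or through door $Y$ and wear a badge. This sentence $p$ has two meanings, $(x\vee y)\wedge b$ and $x\vee(y\wedge b)$. When doors $X$, $Y$, and $Z$ are all open, Ava considers six states possible. The meanings disagree in one of them, where the visitor uses door $X$ and has no badge. Under uniform distributions, the ambiguity of $p$ is $1/6$.

Let $q$ be the same sentence with $Z$ in place of $X$. Its ambiguity is also $1/6$, but that of $p\vee q$ is $1/3$. At tolerance $1/6$, Ava comprehends $\neg p$ and $q$ but not $\neg p\to q$. The Comprehension of Implication axiom of Naumov and Ros therefore fails.

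New laws appear as well. Consider
$$\mathsf C_a(p\wedge q)\vee\mathsf C_a(p\wedge\neg q)\vee\mathsf C_a\neg p.$$
If the three sentences have probabilities $t_1,t_2,t_3$ in a state, then their variances add up to $4(1-t_1^2-t_2^2-t_3^2)\le 8/3$. Hence one of them has ambiguity at most $8/9$. In a single state with $t_1=t_2=t_3$, all three have ambiguity $8/9$. So this formula belongs to $L_\tau$ exactly when $\tau\ge 8/9$.

## Literature Review

Naumov and Ros (2021) introduce the comprehension modality and finitely axiomatize its exact version. The idea of placing probabilities on states and meanings is also theirs: they outline such an extension in the full version of their paper. We have not been able to compare Definition 2 with that outline, and we claim no novelty for the measure, which is a rescaled expected Gini impurity. Other probabilistic treatments of ambiguous language are given by Halpern and Kets (2014) and Bjorndahl (2025).

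The closest results concern thresholds on probability itself. Van Eijck and Renne (2014) study belief as probability above a fixed threshold and observe that the logic depends on the threshold. Égré and Ripley (2024) obtain continuum many consequence relations from preservation of high probability. They show that strict and non-strict thresholds in $(0,1)$ give different relations exactly at the *rational* numbers. Mierzewski (2025, Observation 41) gives constraints on belief revision whose solvability depends nonlinearly on a stability threshold. We know of no earlier logic whose critical thresholds have been shown to comprise all algebraic numbers in $[0,1]$.

Fagin, Halpern, and Megiddo (1990) build linear inequalities into the syntax of a probability logic. Ibeling et al. (2023) explain how binary comparisons emulate addition on an enlarged space of events, an idea going back to Kraft, Pratt, and Seidenberg (1959). They also prove that comparative probability is not finitely axiomatizable. Our Theorems 2 and 4 follow these broad strategies, but for a unary modality and a quantity that is neither additive nor monotone. Theorem 4 also uses the parity obstruction of Minsky and Papert (1969).

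Algebraic numbers of high degree are familiar in semidefinite optimization (Nie, Ranestad, and Sturmfels 2010). Asadi and Chatterjee (2026) realize every real algebraic number as the value of an absorbing game. Like them, we use arithmetic modulo the minimal polynomial and density of rational points. In both of those settings, arbitrary rational coefficients are available as input.

## Existence of Critical Tolerances

This section shows that the tolerances at which a formula is satisfiable form an initial open interval with an algebraic endpoint.

**Lemma 1.** *If $\varphi$ is $\tau$-satisfiable and $0<\sigma<\tau$, then $\varphi$ is $\sigma$-satisfiable.*

*Proof.* Let $\lambda=\sigma/\tau$. Give each state $w$ a twin that no agent can distinguish from $w$. The twin has one meaning, a copy of some $m_w\in M_w$. Assign probability $\lambda\mu(w)$ to $w$ and $(1-\lambda)\mu(w)$ to the twin.

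By induction on formulae, each old point satisfies at $\sigma$ exactly what it satisfied at $\tau$, and the twin point agrees with $(w,m_w)$. In the case of $\mathsf K_a$, the twins add no new truth values to an equivalence class. In the case of $\mathsf C_a$, each class keeps its probability and the twins have zero variance, so the ambiguity is multiplied by $\lambda$. ∎

**Lemma 2.** *If $\varphi$ is $\tau$-satisfiable, then it is $\tau'$-satisfiable for some $\tau'>\tau$.*

*Proof.* In a satisfying model, list the numbers $\mathrm{amb}_{a,w}(\psi)$ for all states $w$ and all subformulae $\mathsf C_a\psi$ of $\varphi$. Choose $\tau'\in(\tau,1)$ so that $(\tau,\tau']$ contains none of them. By induction, each subformula holds at the same points at $\tau'$ as at $\tau$. ∎

The next lemma shows that we would get the same logics by dropping the probabilities and simply counting states and meanings.

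**Lemma 3.** *Each $\tau$-satisfiable formula is $\tau$-satisfiable in a model where $\mu$ and all $\nu_w$ are uniform.*

*Proof.* In the preceding proof, no listed ambiguity equals $\tau'$. Return from $\tau'$ to $\tau$ by the construction of Lemma 1. Now no listed ambiguity equals $\tau$, so replacing the probabilities by sufficiently close rational ones changes the truth value of no subformula. Finally, replace each state and each meaning by a number of copies proportional to its probability. ∎

**Lemma 4.** *A $\tau$-satisfiable formula with $k$ subformulae is $\tau$-satisfiable in a model with at most $4^k+1$ states and at most $2^k$ meanings per state.*

*Proof.* The *type* of a point is the set of subformulae true at it. The *$a$-part* of a type consists of its members of the forms $\mathsf K_a\psi$ and $\mathsf C_a\psi$. The $a$-part is constant on each $\sim_a$-class.

First, for each agent $a$, merge all $\sim_a$-classes with the same $a$-part. By induction on subformulae, no type changes. Indeed, a formula holds throughout a union of classes exactly when it holds throughout each, and its ambiguity on the union is a weighted average of its ambiguities on the classes. Second, within each state, merge meanings of the same type and add their probabilities. Each $\nu_w$ is now a distribution on types. Put
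$$Z(t,t')=\sum_w\mu(w)\nu_w(t)\nu_w(t').$$
This is a convex combination of vectors in $\mathbb R^{4^k}$. By Carathéodory's theorem, it is a convex combination, with positive coefficients, of at most $4^k+1$ of them. Keep only the corresponding states and use these coefficients as $\mu$.

Consider the $\sim_a$-class with a given $a$-part. The types occurring in it are the types $t$ with this $a$-part and $Z(t,t)>0$. The denominator in Definition 2 is the sum of $Z(t,t')$ over ordered pairs of such types. The numerator for $\psi$ is twice the sum over those pairs that disagree on $\psi$. Since $Z$ is unchanged, induction on subformulae shows that all remaining points keep their types, and the same types occur. ∎

We use the theorem of Tarski (1951): any first-order formula over the ordered field of reals can be effectively converted into an equivalent Boolean combination of polynomial inequalities with integer coefficients.

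**Theorem 1.** *For each formula $\varphi$ there is an algebraic number $\mathrm{crit}(\varphi)\in[0,1]$ such that, for all $\tau\in(0,1)$,*
$$\varphi\in L_\tau\quad\text{iff}\quad\tau\ge\mathrm{crit}(\varphi).$$
*A defining polynomial and an isolating interval for this number can be computed from $\varphi$.*

*Proof.* By Lemmas 1 and 2, the tolerances at which $\neg\varphi$ is satisfiable form a possibly empty interval $(0,\alpha)$. Only the agents and variables occurring in $\varphi$ matter. So Lemma 4 leaves finitely many choices of states, relations, meanings, and types of points, with some type containing $\neg\varphi$.

For each choice, the statement that $\mu$ and the $\nu_w$ are positive distributions making these types correct at $\tau$ is a Boolean combination of polynomial inequalities with integer coefficients. Take the disjunction over the choices, quantify the probabilities existentially, and eliminate the quantifiers. This describes $(0,\alpha)$ by inequalities between integer polynomials in $\tau$. Hence $\alpha$ is algebraic and can be found by isolating their roots. ∎

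## Simulation of Linear Inequalities

The modality $\mathsf C_a$ compares one ambiguity with one fixed number. In this section we show that, with extra variables, this suffices to enforce strict linear inequalities between ambiguities.

Fix an agent $a$ and write $\mathsf C$ for $\mathsf C_a$. A formula is *flat* if it is a Boolean combination of formulae $\mathsf C\psi$ with $\psi$ propositional. Its truth depends only on the current $\sim_a$-class, with $\mu$ renormalized. When discussing flat formulae, we therefore assume that all states are indistinguishable and write $\mathrm{amb}(\psi)$ without subscripts. Define the symmetric bilinear form
$$Q(f,g)=\sum_w\mu(w)\bigl(\mathbb E_w(fg)-\mathbb E_wf\,\mathbb E_wg\bigr)$$
and put $Q(f)=Q(f,f)$. Then $\mathrm{amb}(\psi)=Q([\psi])$.

**Definition 3.** A *constraint* is an inequality $c_0\tau+\sum_{i=1}^nc_i\,\mathrm{amb}(\psi_i)>0$, where the $\psi_i$ are propositional and the $c_i$ are rational and not all zero.

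A *partition* is a finite list of satisfiable propositional formulae, exactly one of which is true under each truth assignment. Partitions of any positive size can be built from fresh variables.

To *tune* a variable $h$ is to replace it by a biased coin that, in each state, is independent of all other variables. This is done by splitting each meaning in two and discarding meanings of probability zero. Tuning preserves the states and, in each state, the joint distribution of the other variables. It can give the variances $\mathrm{Var}_w[h]$ any common value in $[0,1]$.

Fix $\delta\in(0,1/2)$, an integer $N\ge10/\delta$, and a partition $s_1,\dots,s_N$. We call the indices $1,\dots,N$ *zones*. For a set $I$ of zones, let $s_I=\bigvee_{i\in I}s_i$, and let $\mathbf 1_I$ be the $0/1$ indicator of $s_I$.

**Definition 4.** A *piece* is a pair $(I,\psi)$, where $I$ is a nonempty set of zones and $\psi$ is propositional. Its value is
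$$\mathrm{val}(I,\psi)=Q([\psi]\mathbf 1_I)-\sum_{i\in I}Q(\mathbf 1_{\{i\}}).$$
A *bundle* is a set of pieces with pairwise disjoint sets of zones. Its value is the sum of their values.

Let $\eta=\sum_{i=1}^NQ(\mathbf 1_{\{i\}})$. This number measures the ambiguity of the zones themselves. We will not force it to vanish, but arrange for it to cancel.

A model is *clean* if, in each state, a single $s_i$ holds under all meanings, and the states of each zone have total probability $1/N$. In a clean model, $\eta=0$ and
$$\mathrm{val}(I,\psi)=\sum_{w\text{ in the zones }I}\mu(w)\mathrm{Var}_w[\psi]\ \in\ [0,|I|/N].\tag{1}$$
Tuning a fresh variable $h$ keeps the model clean and can give $\mathrm{val}(I,h)$ any value in this interval.

**Lemma 5.** *In every model, $\mathrm{amb}(\psi)=U(\psi)-U(\top)$ for propositional $\psi$, where*
$$U(\psi)=\sum_{i<j}\mathrm{val}(\{i,j\},\psi)-(N-2)\sum_i\mathrm{val}(\{i\},\psi).$$

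*Proof.* Let $f_i=[\psi]\mathbf 1_{\{i\}}$. By bilinearity,
$$\sum_{i<j}Q(f_i+f_j)-(N-2)\sum_iQ(f_i)=Q\Bigl(\sum_if_i\Bigr)=\mathrm{amb}(\psi).$$
Thus $U(\psi)=\mathrm{amb}(\psi)-(N-1)\eta+(N-2)\eta=\mathrm{amb}(\psi)-\eta$. In particular, $U(\top)=-\eta$. ∎

Given a bundle $B$, add the piece $(\{i\},\top)$, whose value is zero, for each zone $i$ that $B$ does not use. Let $(I_1,\psi_1),\dots,(I_l,\psi_l)$ be the result. A *signing* of $B$ is any of the $2^l$ formulae $\bigvee_j(s_{I_j}\wedge\psi_j')$, where $\psi_j'$ is $\psi_j$ or $\neg\psi_j$. With $\chi$ ranging over the signings, put
$$\mathrm{Low}(B)=\bigwedge_\chi\mathsf C\chi,\qquad \mathrm{High}(B)=\bigwedge_\chi\neg\mathsf C\chi.$$

**Lemma 6.** *In every model, $\mathrm{Low}(B)$ implies $\mathrm{val}(B)+\eta\le\tau$, and $\mathrm{High}(B)$ implies $\mathrm{val}(B)+\eta>\tau$. In clean models, both converses hold.*

*Proof.* The truth functions of the signings are the sums $\sum_j\pm[\psi_j]\mathbf 1_{I_j}$. When $Q$ is averaged over all choices of signs, the mixed terms cancel. So the average ambiguity of a signing is
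$$\sum_jQ([\psi_j]\mathbf 1_{I_j})=\mathrm{val}(B)+\eta.$$
In a clean model each mixed term is zero, so every signing has exactly this ambiguity. ∎

Suppose that bundles $B$ and $B'$ together use at most ten zones. Let $J$ be the set of the remaining zones, let $h$ be a fresh variable, and put
$$B\prec B'\ :=\ \mathrm{Low}(B\cup\{(J,h)\})\wedge\mathrm{High}(B'\cup\{(J,h)\}).$$
Each occurrence of $\prec$ below has its own variable $h$.

**Lemma 7.** *In every model, $B\prec B'$ implies $\mathrm{val}(B)<\mathrm{val}(B')$. If this inequality holds in a clean model and $\tau\in[\delta,1-\delta]$, then $B\prec B'$ can be made true by tuning $h$.*

*Proof.* The first claim follows by subtracting the two inequalities of Lemma 6. For the second, (1) gives $0\le\mathrm{val}(B)\le10/N\le\tau$. Hence
$$0\le\tau-\mathrm{val}(B)\le1-\delta\le|J|/N.$$
Tune $h$ so that $\mathrm{val}(J,h)=\tau-\mathrm{val}(B)$, and apply the converses in Lemma 6. ∎

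A long sum does not fit into one bundle. We check it one term at a time, storing intermediate results in auxiliary pieces.

**Lemma 8.** *Let $x_1,\dots,x_r$ be pieces with at most two zones each, and let $e_1,\dots,e_r\in\{-1,1\}$. There is a flat formula that implies*
$$\sum_{j=1}^re_j\,\mathrm{val}(x_j)>0\tag{2}$$
*in every model. If (2) holds in a clean model and $\tau\in[\delta,1-\delta]$, then this formula can be made true by tuning its fresh variables.*

*Proof.* Read indices modulo $r$. Let $R_j$ be a piece consisting of a fresh variable and four zones used by neither $x_j$ nor $x_{j+1}$. Take the conjunction, over all $j$, of
$$\{R_j\}\prec\{R_{j-1},x_j\}\ \text{ if }e_j=1,\qquad \{R_j,x_j\}\prec\{R_{j-1}\}\ \text{ if }e_j=-1.$$
Each comparison uses at most ten zones. The required formula is the disjunction of these conjunctions over all orderings of the terms of (2).

If a disjunct is true, then Lemma 7 gives
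$$\mathrm{val}(R_j)-\mathrm{val}(R_{j-1})<e_j\,\mathrm{val}(x_j)\quad\text{for all }j.\tag{3}$$
Adding these inequalities yields (2).

Conversely, suppose that (2) holds in a clean model. Let $\varepsilon>0$ be the average of its terms, and let $b_j=e_j\mathrm{val}(x_j)-\varepsilon$. These numbers add up to zero. By (1), their minimum $b^-$ and maximum $b^+$ differ by at most $4/N$.

Order the terms as in the one-dimensional Steinitz lemma: take a positive $b_j$ when the current partial sum is negative, and a nonpositive one otherwise. Such a term is always available because the total is zero, and all partial sums stay in $[b^-,b^+]$. In the disjunct for this ordering, we can therefore tune the variables so that
$$\mathrm{val}(R_j)=b_1+\dots+b_j-b^-\in[0,4/N].$$
This is consistent with $R_0=R_r$, and it gives (3). Lemma 7 now makes all comparisons in the disjunct true. ∎

**Theorem 2.** *For each $\delta\in(0,1/2)$ and each finite set $\Gamma$ of constraints, there is a flat formula $\theta$ such that:*

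1. *for each $\tau\in(0,1)$, every model in which $\theta$ is true at $\tau$ satisfies $\Gamma$ at $\tau$;*
2. *for each $\tau\in[\delta,1-\delta]$, if some model satisfies $\Gamma$ at $\tau$, then $\theta$ is $\tau$-satisfiable.*

*Proof.* Take fresh variables $t^-$ and $t^+$. In each constraint, replace $\tau$ by $\mathrm{amb}(t^-)$ if its coefficient is positive and by $\mathrm{amb}(t^+)$ if it is negative. Call the resulting set $\Gamma'$. Together with $\mathsf Ct^-\wedge\neg\mathsf Ct^+$, it implies $\Gamma$.

Build the zones from further fresh variables. By Lemma 5, after clearing denominators and repeating terms, each member of $\Gamma'$ takes the form (2). Let $\theta$ be the conjunction of $\mathsf Ct^-\wedge\neg\mathsf Ct^+$ and the corresponding formulae of Lemma 8, with disjoint sets of fresh variables. Item 1 follows.

For item 2, start with a model of $\Gamma$. Tune $t^-$ to have ambiguity $\tau$ and $t^+$ to have ambiguity slightly above $\tau$. Since the constraints are strict, $\Gamma'$ holds. Split each state into $N$ equally likely copies, and make $s_i$ true under all meanings of the $i$-th copy. The new model is clean and still satisfies $\Gamma'$. Apply Lemma 8 to each member of $\Gamma'$. ∎

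## Realization of Algebraic Numbers

Fix an algebraic number $\alpha\in(0,1)$ with minimal polynomial $P$ of degree $n$. In this section we construct constraints that are solvable exactly when $\tau<\alpha$. We first find a single inequality with real coefficients that has this property. We then express it as a convex combination of rational inequalities without moving the boundary.

For $g=(g_0,\dots,g_{n-1})\in\mathbb R^n$, let $|g|$ be the Euclidean norm and let $g(x)=\sum_ig_ix^i$.

**Lemma 9.** *There are rational numbers $b>\alpha$ and $c>0$ and a vector $g\in\mathbb R^n$ such that*

1. *$P(x)$ divides $\alpha-x-c(b-x)g(x)^2$ in $\mathbb R[x]$,*
2. *$|g|^2\le\alpha$,*
3. *$c(b-\alpha)n^2<1$.*

*Proof.* The polynomial $P$ has $n$ distinct complex roots $z$. For $b>\alpha$ close to $\alpha$, put $\rho_z=(\alpha-z)/(b-z)$. Then $\rho_\alpha=0$, while every other $\rho_z$ has positive real part and tends to $1$ as $b\to\alpha$.

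Let $h_b$ be the polynomial of degree less than $n$ whose value at each root $z$ is the principal square root of $\rho_z$. Conjugate roots receive conjugate values, so $h_b$ has real coefficients. The polynomial $\alpha-x-(b-x)h_b(x)^2$ vanishes at all roots of $P$, and thus is divisible by $P$.

The interpolation nodes are fixed and the values converge, so the coefficients of $h_b$ stay bounded as $b\to\alpha$. Choose a rational $c>0$ with $|h_b|^2\le c\alpha$ for all $b$ close enough to $\alpha$. Then choose a rational $b$ in this range that satisfies item 3, and put $g=h_b/\sqrt c$. ∎

Take a partition $r_0,\dots,r_{n-1}$ and two more variables $p$ and $q$. Let $p_i$ be the function equal to $[p]$ where $r_i$ holds and to $0$ elsewhere. Define $q_i$ in the same way from $q$. With each model we associate a number $S$ and an $n\times n$ matrix $A$:
$$S=\sum_iQ(q_i),\qquad A_{ij}=Q(q_i,q_j)-Q(p_i,p_j).$$
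Let $u(w)$ and $v(w)$ be the vectors with coordinates $\mathbb E_wp_i$ and $\mathbb E_wq_i$. We write $\mathbb E$ for the average over states under $\mu$.

**Lemma 10.** *The quantities $S$ and $A_{ij}$ are fixed rational linear combinations of ambiguities of propositional formulae. In every model,*
$$S=1-\mathbb E|v|^2,\qquad A_{ij}=\mathbb E(u_iu_j-v_iv_j).$$

*Proof.* We have $2p_i=[p\wedge r_i]-[\neg p\wedge r_i]$. Any two distinct formulae $\psi,\chi$ among the $p\wedge r_i$ and $\neg p\wedge r_i$ are mutually exclusive, so $[\psi\vee\chi]=[\psi]+[\chi]+1$. Hence
$$2Q([\psi],[\chi])=\mathrm{amb}(\psi\vee\chi)-\mathrm{amb}(\psi)-\mathrm{amb}(\chi).$$
The same applies to $q$, and the first claim follows by bilinearity. The two identities follow from the definition of $Q$, because $\sum_iq_i^2=1$ and $p_ip_j=q_iq_j$ at every point. ∎

**Lemma 11.** *There is a finite set of constraints that, for each $\tau\in(0,1)$, has a model if and only if $\tau<\alpha$.*

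*Proof.* Take $b,c,g$ from Lemma 9 and consider the linear functional
$$\ell^*(S,A)=\alpha S-\sum_{i,j}g_ig_jA_{ij}.$$
By Lemma 10, the Cauchy–Schwarz inequality, and item 2 of Lemma 9, every model satisfies
$$\ell^*(S,A)=\alpha-\mathbb E\bigl((g\cdot u)^2\bigr)-\mathbb E\bigl(\alpha|v|^2-(g\cdot v)^2\bigr)\le\alpha.\tag{4}$$

Let $D(x)$ be the matrix with entries $c(b-x)x^{i+j}$, where $0\le i,j<n$. Let $\Lambda$ be the set of real linear functionals $\ell$ on $\mathbb R\times\mathbb R^{n\times n}$ such that
$$P(x)\ \text{ divides }\ \ell(1,D(x))-x.\tag{5}$$
By item 1 of Lemma 9, $\ell^*\in\Lambda$.

Since $P$ and $D$ have rational coefficients, the vanishing of the remainder in (5) is a system of rational linear equations in the coefficients of $\ell$. Thus $\Lambda$ has an affine parametrization with rational coefficients. Enclose the parameter of $\ell^*$ in a box with rational vertices. These vertices give functionals $\ell_1,\dots,\ell_k\in\Lambda$ with rational coefficients, of which $\ell^*$ is a convex combination. By Lemma 10, the inequalities
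$$\ell_j(S,A)-\tau>0,\qquad j=1,\dots,k,$$
are constraints. If a model satisfies them, then $\tau<\ell^*(S,A)\le\alpha$ by (4).

For the converse, put $y_i=\alpha^i\sqrt{c(b-\alpha)}$. By item 3 of Lemma 9, $0<ny_i<1$. Consider a one-state model in which

- each $r_i$ has probability $1/n$,
- given $r_i$, variable $p$ has probability $(1+ny_i)/2$,
- variable $q$ is an independent fair coin.

Here $u_i=y_i$ and $v=0$, so $S=1$ and $A=D(\alpha)$. Substituting $x=\alpha$ in (5) gives $\ell_j(S,A)=\alpha$ for every $j$. This model satisfies the constraints for every $\tau<\alpha$. ∎

**Theorem 3.** *The critical tolerances of formulae are exactly the algebraic numbers in $[0,1]$. Each of them is the critical tolerance of a flat formula.*

*Proof.* One inclusion is Theorem 1. For the other, note that $\mathrm{crit}(\mathsf C\top)=0$ and $\mathrm{crit}(\mathsf Cp)=1$. For algebraic $\alpha\in(0,1)$, apply Theorem 2 to the constraints of Lemma 11, with $\delta<\min(\alpha,1-\alpha)$. The resulting formula $\theta$ is $\tau$-satisfiable for every $\tau\in[\delta,\alpha)$ and for no $\tau\ge\alpha$. By Theorem 1, $\mathrm{crit}(\neg\theta)=\alpha$. ∎

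**Corollary 1.** *If $0<\sigma<\tau<1$, then $L_\sigma\subsetneq L_\tau$. Moreover, $L_\tau=\bigcup_{0<\sigma<\tau}L_\sigma$ if and only if $\tau$ is transcendental.*

*Proof.* The inclusion holds by Theorem 1. It is strict by Theorem 3, since $(\sigma,\tau)$ contains a rational number. A formula belongs to $L_\tau$ but not to the union exactly when its critical tolerance is $\tau$. ∎

**Corollary 2.** *For $\tau\in(0,1)$, logic $L_\tau$ is decidable if and only if $\tau$ is a computable real number.*

*Proof.* If $\tau$ is algebraic, then Tarski's procedure compares it with $\mathrm{crit}(\varphi)$. If $\tau$ is computable and transcendental, then the two numbers differ, and approximations eventually separate them. Conversely, given a rational $c\in(0,1)$, search for a formula with critical tolerance $c$. The search terminates by Theorem 3, and the formula belongs to $L_\tau$ exactly when $c\le\tau$. ∎

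**Corollary 3.** *For each $\tau\in(0,1)$ and $k\ge1$, some flat formula is $\tau$-satisfiable, but not in any model with at most $k$ meanings per state.*

*Proof.* Take a partition $r_0,\dots,r_k$. In a state where its members have probabilities $t_i$, their variances add up to $4(1-\sum_it_i^2)$. This is at most $4-4/k$ if the state has at most $k$ meanings. It equals $4-4/(k+1)$ if all $t_i$ are equal. Choose a rational $c$ with $c\tau$ strictly between these two numbers. Apply Theorem 2 to the constraint $\sum_i\mathrm{amb}(r_i)-c\tau>0$, with $\delta<\min(\tau,1-\tau)$. ∎

## Impossibility of a Finite Axiomatization

Fix $\tau\in(0,1)$. In this section we construct a nonstandard interpretation of the language that obeys all laws of $L_\tau$ with few variables but violates a law with many.

Let $d\ge1$, and let $\Omega$ be the set of pairs $(s,I)$, where $s\in\{-1,1\}$, $I\subseteq\{1,\dots,2d+1\}$, and $|I|\le d$. A *pattern* is a function $f:\Omega\to\{-1,1\}$. It is *balanced* if its average $\bar f$ is zero. A function on patterns is *quadratic* if it is a real linear combination of the maps $f\mapsto f(y)f(y')$, where $y,y'\in\Omega$ need not be distinct.

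For each $x\in\{-1,1\}^{2d+1}$, define
$$f_x(s,I)=s\prod_{i\in I}x_i,\qquad \mathrm{par}(x)=\prod_{i=1}^{2d+1}x_i.$$
The patterns $f_x$ are balanced and distinct. No two are opposite, since all equal $1$ at $o=(1,\varnothing)$.

**Lemma 12.**

1. *Every quadratic $F$ satisfies $\sum_x\mathrm{par}(x)F(f_x)=0$.*
2. *For each $z\in\{-1,1\}^{2d+1}$, some quadratic $F_z$ satisfies $F_z(f_x)=-\mathrm{par}(x)$ for all $x\ne z$.*
3. *Some quadratic $F_0$ vanishes on the patterns $\pm f_x$ and on no others.*

*Proof.* Every set of at most $2d$ indices is the symmetric difference of two sets of at most $d$ indices. So the functions $x\mapsto F(f_x)$ are exactly the multilinear polynomials of degree at most $2d$. These form the orthogonal complement of $\mathrm{par}$ among functions on the cube, which proves item 1. For item 2, prescribe the values at $x\ne z$ and choose the value at $z$ to obtain orthogonality.

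For item 3, consider all quadratic functions of the forms
$$f(s,I)f(o)-s\,f(1,I)f(o),$$
$$f(1,I)f(o)-f(1,I\setminus\{i\})f(1,\{i\}),\quad\text{where } i\in I.$$
They vanish on every $\pm f_x$. Conversely, a common zero $f$ with $f(o)=1$ equals $f_x$ for $x_i=f(1,\{i\})$, by induction on $|I|$. If $f(o)=-1$, the same applies to $-f$. Since there are finitely many patterns, a generic linear combination of these functions has no other zeros. ∎

**Lemma 13.** *For each quadratic $F$, there are states with nonempty sets of meanings $M_w\subseteq\Omega$, one of which is $\Omega$, and positive distributions $\mu,\nu_w$ such that, for each pattern $f$,*
$$\sum_w\mu(w)\mathrm{Var}_wf\le\tau\quad\text{iff}\quad f\text{ is unbalanced or }F(f)\le0.$$

*Proof.* Let $\mathbf 1$ be the constant pattern $1$. The function $G(f)=F(f)-F(\mathbf 1)\bar f^2$ is quadratic, agrees with $F$ on balanced patterns, and vanishes at $\mathbf 1$. Hence it can be written as
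$$G(f)=\sum_{\{y,y'\}}c_{yy'}\,\frac{1-f(y)f(y')}{2},$$
with the sum over two-element subsets of $\Omega$.

Choose $\lambda\in(0,\tau)$ with $2\tau-\lambda<1$, and a small $\varepsilon>0$. Take the following states, each with equally likely meanings:

- a state with meanings $\Omega$ and probability $\lambda$,
- for each $\{y,y'\}$, a state with these two meanings and probability $4(\tau-\lambda)/|\Omega|^2+\varepsilon c_{yy'}$,
- a state with one meaning and the remaining probability.

For small $\varepsilon$, the probabilities in the first two items are positive and add up to less than $2\tau-\lambda$. So the last probability is positive too.

The variance of $f$ is $1-\bar f^2$ in the first state. In the two-meaning states it is $(1-f(y)f(y'))/2$, and these numbers add up to $|\Omega|^2(1-\bar f^2)/4$. Therefore
$$\sum_w\mu(w)\mathrm{Var}_wf=\tau(1-\bar f^2)+\varepsilon G(f).$$
For small $\varepsilon$, this is below $\tau$ on all unbalanced patterns. On balanced patterns it equals $\tau+\varepsilon F(f)$. ∎

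Call a pattern $f$ *clear* if it is unbalanced, or $F_0(f)<0$, or $f=\pm f_x$ with $\mathrm{par}(x)=1$.

Extend any assignment of patterns to the variables to all formulae as follows. Boolean connectives act pointwise. Formula $\mathsf K_a\psi$ receives $\mathbf 1$ if $\psi$ receives $\mathbf 1$, and $-\mathbf 1$ otherwise. Formula $\mathsf C_a\psi$ receives $\mathbf 1$ if $\psi$ receives a clear pattern, and $-\mathbf 1$ otherwise. All agents are treated alike. A formula is *accepted* if it receives $\mathbf 1$ under every assignment.

**Lemma 14.** *If $\varphi\in L_\tau$ has at most $k$ variables and $2^k<2d+1$, then $\varphi$ is accepted.*

*Proof.* Fix an assignment. Formulae beginning with a modality receive constant patterns. So each subformula of $\varphi$ receives a Boolean combination of the patterns of its variables. There are at most $2^{2^k}<2^{2d+1}$ such combinations. Hence, for some $z$, no subformula receives $f_z$ or $-f_z$.

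Put $F=TF_0+F_z$, with $T>0$ so large that $F$ has the sign of $F_0$ wherever $F_0\ne0$. By Lemma 12, a pattern other than $\pm f_z$ is clear exactly when it is unbalanced or $F(f)\le0$.

Take the states that Lemma 13 provides for $F$, make them indistinguishable to all agents, and evaluate the variables by the assignment. By induction, a subformula holds at $(w,y)$ exactly when its pattern equals $1$ at $y$. The case of $\mathsf K_a$ uses the state with meanings $\Omega$, and the case of $\mathsf C_a$ uses the choice of $F$. Since $\varphi\in L_\tau$, it receives $\mathbf 1$. ∎

**Lemma 15.** *Some flat formula is valid at every tolerance but is not accepted.*

*Proof.* Take a partition $\{r_y\}_{y\in\Omega}$, and let $\psi_x$ be the disjunction of those $r_y$ for which $f_x(y)=1$. Consider
$$\bigwedge_{\mathrm{par}(x)=1}\mathsf C\psi_x\ \to\bigvee_{\mathrm{par}(x)=-1}\mathsf C\psi_x.\tag{6}$$
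In any model, $[\psi_x]$ is the linear combination of the indicators of the $r_y$ with coefficients $f_x(y)$. By bilinearity of $Q$, the number $\mathrm{amb}(\psi_x)$ is a quadratic function of $f_x$. By item 1 of Lemma 12, the sentences on the two sides of (6) have the same average ambiguity. So (6) is valid at every tolerance.

Since each $r_y$ is satisfiable, there is an assignment under which each $r_y$ is true exactly at $y$. Then $\psi_x$ receives $f_x$, which is clear exactly when $\mathrm{par}(x)=1$. Thus (6) receives $-\mathbf 1$. ∎

An *instance* of a formula is obtained by uniformly replacing variables by formulae and agents by agents.

**Theorem 4.** *Let $\tau\in(0,1)$, and let $X\subseteq L_\tau$ consist of formulae with at most $k$ variables each. Then some flat formula that is valid at every tolerance cannot be derived from tautologies and instances of members of $X$ by Modus Ponens and Necessitation (from $\varphi$, infer $\mathsf K_a\varphi$). In particular, no finite set of axiom schemes axiomatizes $L_\tau$ with these rules.*

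*Proof.* Choose $d$ with $2^k<2d+1$. By Lemma 14, all members of $X$ are accepted. Tautologies are accepted, and acceptance is preserved by taking instances and by both rules. So every derivable formula is accepted, and Lemma 15 supplies one that is not derivable. ∎

## Conclusion

Once ambiguity is measured by expected variance, the laws of comprehension determine the tolerance exactly. As the tolerance runs through $(0,1)$, laws are only added, and new ones appear at the algebraic numbers and nowhere else. By Lemma 3, this already happens in finite models where states and meanings are simply counted. The finite axiomatization of exact comprehension has no counterpart, with the same rules, at any of these tolerances.

The formulae that we construct are large, and we have not determined the complexity of $L_\tau$ for a fixed rational $\tau$. Our proofs also depend on variance being a quadratic form. We do not know which numbers are critical when ambiguity is measured by entropy.
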